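# A Short Proof of the Performance Bound for Online Anticipatory Algorithms, with a Corrected Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mercier and Van Hentenryck state that an online anticipatory algorithm with $m$ scenarios per decision has expected loss at most the global anticipatory gap plus $O(e^{-Km})$, where $K$ is a signal-to-noise ratio. This paper shows that the statement is false as published: no positive function of $K$ alone can serve as the exponent. It then proves the bound, with the same hypotheses and prefactor, for a corrected exponent $J$. The proof uses one pathwise inequality and Markov's inequality. The exponent $J$ is the exact decay rate of the sampling error on finite programs without ties. The published bound follows when the Gaussian estimate used in its proof is valid, and a logarithmic number of scenarios still suffices.

## 1 Introduction

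In packet scheduling, reservation systems, and vehicle routing, decisions must be made before future requests are known. An *online anticipatory algorithm* makes each decision as follows:

1. draw $m$ possible futures;
2. compute the offline value of each decision in each future;
3. take the decision with the best average.

The main result of [Mercier and Van Hentenryck, 2007], their Theorem 1, bounds the expected global loss of this algorithm by

$$EGL \le GAG + O(e^{-Km}). \tag{1}$$

Here $GAG$ is the global anticipatory gap, and $K$ is defined from means and variances. The proof splits the loss over the stages by a backward recursion and isolates a choice error at each stage. It then estimates that error by the central limit theorem and a Gaussian tail bound.

This last step is invalid. The relevant event lies on the order of $\sqrt m$ standard deviations from the mean, where the central limit theorem gives no relative accuracy. In fact, **statement (1) is false with the published $K$**, already for two stages, two decisions, and two scenarios. We therefore cannot prove it literally, and prove instead that

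$$EGL \le GAG + 2T|X|F_{max}\,e^{-Jm}\qquad\text{for all } m\ge1,$$

where $J$ is a large-deviation rate that cannot be improved. Only the exponent differs from the explicit bound in the original proof. The argument is also simpler. It charges a whole run to its first mistake, and so needs no recursion, no accounting of choice errors, no variances, and no limit theorem.

The ingredients are known. The telescoping of offline values underlies Lemma 1 of the original paper, and its pathwise form is the compensated coupling of [Vera and Banerjee, 2021]. Charging a run to its first mistake is a standard device, used for instance in imitation learning [Ross and Bagnell, 2010]. The exponential form of Markov's inequality is from [Chernoff, 1952], and [Kleywegt *et al.*, 2002] combine it with a union bound for a single sampled decision. For selecting the best of several systems, [Glynn and Juneja, 2004] replace Gaussian approximations by large-deviation rates.

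Related analyses address different statements. [Van Hentenryck *et al.*, 2010] bound the loss under additional assumptions on the application. [Sinclair *et al.*, 2023] compare the infinite-sample algorithm with the best online policy. We know of no other proof of (1) and no earlier report of its failure. The contributions here are the short assembly of these ingredients, the counterexample, and the exact multistage exponent.

Section 2 fixes the notation. Section 3 contains the whole proof of the main theorem. Section 4 bounds $J$ in terms of $K$. Section 5 refutes (1) and shows that $J$ is exact. Section 6 concludes.

## 2 Model and Algorithm

We use the model of [Mercier and Van Hentenryck, 2007]. A *scenario* is a realization of the observations $\xi=\xi_{1..T}$, where $\xi_1$ is deterministic. In *state* $s_t=(x_{1..t-1},\xi_{1..t})$, a decision $x_t$ is taken from a non-empty subset $\mathcal X(s_t)$ of a finite set $X$. The utility satisfies $|f(x_{1..T},\xi)|\le F_{max}$.

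Conditioning on a state means conditioning $\xi$ on the observations in that state. There may be infinitely many scenarios, in which case all maps are assumed measurable. When there are finitely many, those of probability zero are discarded.

The *offline value* $\mathcal O(s,x,\xi)$ is the largest utility, in scenario $\xi$, of a feasible decision sequence that begins with the decisions in $s$ followed by $x$. Put $\mathcal O(s,\xi)=\max_{x\in\mathcal X(s)}\mathcal O(s,x,\xi)$.

In state $s_t$, the algorithm draws independent scenarios $\xi^1,\dots,\xi^m$ from the law of $\xi$ given $s_t$. It selects a decision $x_t\in\mathcal X(s_t)$ maximizing

$$g(x)=\frac1m\sum_{i=1}^m\mathcal O(s_t,x,\xi^i).$$

Sampling and tie-breaking at time $t$ use a random seed $\gamma_t$. The seeds are independent of one another and of $\xi$. The *expected global loss* is

$$EGL=\mathbb E\left[\mathcal O(s_1,\xi)-f(x_{1..T},\xi)\right].$$

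The *expected local loss*, the *anticipatory gap*, and the *global anticipatory gap* are

$$\Delta(s,x)=\mathbb E\left[\mathcal O(s,\xi)-\mathcal O(s,x,\xi)\mid s\right],\qquad \Delta_g(s)=\min_{x\in\mathcal X(s)}\Delta(s,x),$$

$$GAG=\mathbb E\left[\max_{x_{1..T}\text{ feasible}}\ \sum_{t=1}^T\Delta_g(s_t)\right].$$

## 3 Analysis of the Anticipatory Algorithm

### 3.1 Mistakes and Their Rates

**Definition 1** *A decision $x\in\mathcal X(s)$ is a* mistake *in $s$ if $\Delta(s,x)>\Delta_g(s)$. A state is* clean *if none of its past decisions was a mistake.*

In each state $s$, fix a minimizer $x^\star$ of $\Delta(s,\cdot)$, and write

$$Z_{s,x}=\mathcal O(s,x,\xi)-\mathcal O(s,x^\star,\xi).$$

**Definition 2** *The* rate *of a mistake $x$ in $s$ is*

$$I(s,x)=-\log\ \inf_{\lambda\ge0}\ \mathbb E\left[e^{\lambda Z_{s,x}}\mid s\right].$$

*The exponent $J$ is the infimum of the rates of all mistakes in clean states.*

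An empty infimum is $+\infty$, as is $-\log 0$.

### 3.2 Performance of the Algorithm

**Theorem 1** *For every $m\ge1$ and every tie-breaking rule,*

$$EGL\le GAG+2T|X|F_{max}\,e^{-Jm}.$$

**Proof.** Let $M$ be the event that the algorithm makes some mistake, and let

$$L_t=\mathcal O(s_t,\xi)-\mathcal O(s_t,x_t,\xi)\ge0.$$

The value $\mathcal O(s_t,x_t,\xi)$ equals $\mathcal O(s_{t+1},\xi)$ for $t<T$, and equals $f(x_{1..T},\xi)$ for $t=T$. The loss of a run is therefore $\sum_tL_t$. It is also at most $2F_{max}$, so every run satisfies

$$\mathcal O(s_1,\xi)-f(x_{1..T},\xi)\le\sum_{t=1}^T L_t\,\mathbf 1\{x_t\text{ is not a mistake}\}+2F_{max}\mathbf 1_M.$$

The decisions $x_{1..t}$ depend only on $\xi_{1..t}$ and on seeds independent of $\xi$. Hence $\mathbb E[L_t\mid s_t,x_t]=\Delta(s_t,x_t)$, which is $\Delta_g(s_t)$ when $x_t$ is not a mistake. The sum thus has expectation at most $\mathbb E[\sum_t\Delta_g(s_t)]\le GAG$, and

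$$EGL\le GAG+2F_{max}\,\mathbb P(M).$$

Now let $x$ be a mistake in a clean state $s$. Selecting it requires $g(x)\ge g(x^\star)$, that is, $Z_1+\dots+Z_m\ge0$, where $Z_i$ is the value of $Z_{s,x}$ on $\xi^i$. Given $s_t=s$, Markov's inequality and independence bound the probability of this event by

$$\inf_{\lambda\ge0}\mathbb E\left[e^{\lambda(Z_1+\dots+Z_m)}\mid s\right]=\inf_{\lambda\ge0}\mathbb E\left[e^{\lambda Z_{s,x}}\mid s\right]^m\le e^{-Jm}.$$

The first mistake of a run is made in a clean state. Summing over its time and the decision taken gives

$$\mathbb P(M)\le T|X|\,e^{-Jm}, \tag{2}$$

which completes the proof. □

## 4 Bounding the Exponent

This section expresses Theorem 1 in the parameters of the original paper. The *choice error* is

$$\Delta_c(s,x)=\Delta(s,x)-\Delta_g(s)=-\mathbb E[Z_{s,x}\mid s].$$

Let $\sigma(s,x)^2$ be the variance of $Z_{s,x}$ given $s$. Taking infima over all mistakes in all states, define

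$$K=\inf\frac{\Delta_c(s,x)^2}{2\sigma(s,x)^2},\qquad \delta=\inf\Delta_c(s,x),$$

where the ratio is $+\infty$ if $\sigma(s,x)=0$. This $K$ is the exponent in (1).

**Theorem 2** *(a) Suppose that every mistake $x$ in a clean state $s$ satisfies*

$$\mathbb E\left[e^{\lambda(Z_{s,x}+\Delta_c(s,x))}\mid s\right]\le e^{\lambda^2\sigma(s,x)^2/2}\qquad\text{for all }\lambda\ge0. \tag{3}$$

*Then $J\ge K$, so (1) holds as published.*

*(b) Every program satisfies*

$$\frac1J\le\frac1K+\frac{8F_{max}}{3\delta}.$$

**Proof.** Fix a mistake in a clean state, and omit the arguments and the conditioning. If $\sigma=0$, then $Z=-\Delta_c<0$ almost surely and $I=+\infty$. So assume $\sigma>0$, and put $W=Z+\Delta_c$. For all $\lambda\ge0$,

$$I\ge\lambda\Delta_c-\log\mathbb E[e^{\lambda W}].$$

For (a), the choice $\lambda=\Delta_c/\sigma^2$ gives $I\ge\Delta_c^2/(2\sigma^2)\ge K$.

For (b), we use Bernstein's classical computation (see [Boucheron *et al.*, 2013, ch. 2]). We have $\mathbb E[W]=0$ and $|W|\le B$, where $B=4F_{max}$. For $k\ge2$, we have $\mathbb E[W^k]\le\sigma^2B^{k-2}$ and $k!\ge2\cdot3^{k-2}$. Expanding the exponential and using $\log(1+u)\le u$ gives

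$$\log\mathbb E[e^{\lambda W}]\le\frac{\lambda^2\sigma^2}{2(1-\lambda B/3)}\qquad(0\le\lambda<3/B).$$

The choice $\lambda=\Delta_c/(\sigma^2+B\Delta_c/3)$ yields $I\ge\Delta_c^2/(2\sigma^2+2B\Delta_c/3)$. Hence $1/I\le1/K+2B/(3\delta)$. □

Normal variables satisfy (3) with equality. Part (a) thus turns the Gaussian approximation of the original proof into an explicit hypothesis.

With finitely many scenarios, $K$ and $\delta$ are positive, so $J>0$ by part (b). More generally, $EGL\le GAG+a$ holds for $a>0$ as soon as

$$m\ \ge\ \left(\frac1K+\frac{8F_{max}}{3\delta}\right)\log\frac{2T|X|F_{max}}{a}.$$

For fixed $K$, $\delta$, $F_{max}$, and $a$, the number of scenarios is therefore logarithmic in $T|X|$, as Mercier and Van Hentenryck claimed.

## 5 $J$ Versus $K$

### 5.1 Failure of the Published Exponent

Consider a two-stage program with $x_1\in\{0,1\}$, a single feasible decision at time 2, and utility $f=x_1\xi_2$. For an integer $b\ge1$ and $0<p<1/(b+1)$, let $\xi_2$ equal $-b$ with probability $p$, and $1$ otherwise. Its mean is $\mu=1-p(b+1)>0$. Since $\mathcal O(s_1,\xi)=\max(\xi_2,0)$, the values at the root are as follows.

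| decision | $\Delta$ | $\Delta_c$ | $\sigma^2$ |
|---|---|---|---|
| $x_1=1$ | $pb$ | $0$ | $0$ |
| $x_1=0$ | $1-p$ | $\mu$ | $p(1-p)(b+1)^2$ |

The second stage contributes nothing, so

$$GAG=pb,\qquad EGL-GAG=\mu\,\mathbb P(x_1=0),\qquad K=\frac{\mu^2}{2p(1-p)(b+1)^2}.$$

Let $k=\lceil m/b\rceil\le m$. If the first $k$ samples all equal $-b$, then the $m$ samples sum to at most $-kb+m-k<0$. The algorithm then selects $x_1=0$, however it breaks ties. Therefore

$$EGL-GAG\ge\mu\,p^{\lceil m/b\rceil}. \tag{4}$$

For a numerical example, take $b=1$ and $p=1/100$. Then $K=0.9604/0.0792>12$, while

$$EGL-GAG\ge0.98\cdot100^{-m}>0.98\,e^{-5m}.$$

This contradicts (1), whatever the constant in the $O(\cdot)$. Replacing $K$ by $K/2$, or by any other positive function of $K$, does not help.

**Theorem 3** *For all $\kappa,\varepsilon>0$, there are a constant $c>0$ and a program with two stages, two decisions, and two scenarios such that $K=\kappa$ and*

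$$EGL\ge GAG+c\,e^{-\varepsilon m}\qquad\text{for all }m\ge1.$$

**Proof.** At $p=b^{-3}$, the program above has $K\sim b/2$ as $b\to\infty$. Choose $b\ge2$ so large that this value exceeds $\kappa$ and that $3(\log b)/b\le\varepsilon$. The quantity $K$ is continuous in $p$ and tends to $0$ as $p\to1/(b+1)$. Hence $K=\kappa$ for some $p\in(b^{-3},1/(b+1))$. By (4),

$$EGL-GAG\ge\mu p\cdot p^{m/b}\ge\mu p\,e^{-3m(\log b)/b}\ge\mu p\,e^{-\varepsilon m}.\qquad\square$$

### 5.2 Exactness of the Corrected Exponent

The original proof derives (1) from the claim that the *global sampling error*

$$S_m=\sum_{t=1}^T\mathbb E[\Delta_c(s_t,x_t)]$$

is $O(e^{-Km})$. We now determine the true rate of $S_m$. For this purpose only, we use the following case of [Chernoff, 1952, Theorem 1]. If $Z_1,Z_2,\dots$ are independent copies of a variable $Z$ with finitely many values and negative mean, then

$$\lim_{m\to\infty}\mathbb P(Z_1+\dots+Z_m\ge0)^{1/m}=\inf_{\lambda\ge0}\mathbb E[e^{\lambda Z}]. \tag{5}$$

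**Theorem 4** *Suppose that there are finitely many scenarios, that $\Delta(s,\cdot)$ has a unique minimizer in every clean state, and that the algorithm breaks ties uniformly at random. Then*

$$\lim_{m\to\infty}S_m^{1/m}=e^{-J}.$$

**Proof.** Choice errors are at most $2F_{max}$ and vanish outside $M$. By (2),

$$S_m\le2TF_{max}\,\mathbb P(M)\le2T^2|X|F_{max}\,e^{-Jm}.$$

This proves the upper bound and settles the case $J=+\infty$.

Otherwise, choose a clean state $s$, at some time $t$, and a mistake $x$ with $I(s,x)=J$. Let $q>0$ be the probability of the observations in $s$. By uniqueness of the minimizers, $s$ is the only clean state with these observations. Since $J>0$, inequality (2) gives $\mathbb P(s_t=s)\ge q-\mathbb P(M)\ge q/2$ for large $m$.

If $g(x)\ge g(x^\star)$ in state $s$, then some decision other than $x^\star$ maximizes $g$. The algorithm then makes a mistake with probability at least $1/|X|$, and its choice error is at least $\delta>0$. Hence, for large $m$,

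$$S_m\ge\frac{q\,\delta}{2|X|}\,\mathbb P(Z_1+\dots+Z_m\ge0),$$

where the $Z_i$ are independent copies of $Z_{s,x}$ given $s$. The lower bound follows from (5). □

Under these hypotheses, the claim $S_m=O(e^{-Km})$ holds exactly when $K\le J$, and in that case Theorem 1 implies (1). Moreover, the programs of Section 5.1 satisfy $EGL-GAG=S_m$. On each of them, with uniform tie-breaking, Theorem 1 fails if $J$ is replaced by any larger number.

## 6 Conclusion and Research Perspectives

The expected loss of an anticipatory algorithm is at most the global anticipatory gap plus $2F_{max}$ times the probability of a mistake, and Markov's inequality bounds that probability. This gives the theorem of Mercier and Van Hentenryck with the exponent $J$. Their exponent $K$ is valid under condition (3), but not in general.

Two questions remain. The first is to find the exact rate when a clean state has several best decisions, since a mistake must then match or outscore all of them. The second is to bound $J$ on concrete applications such as packet scheduling, where the smallest choice error may shrink as the horizon grows.

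## References

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Chernoff, 1952] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

[Glynn and Juneja, 2004] P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. In *Winter Simulation Conference*, pages 577–586, 2004.

[Kleywegt *et al.*, 2002] A. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. *SIAM Journal on Optimization*, 12(2):479–502, 2002.

[Mercier and Van Hentenryck, 2007] L. Mercier and P. Van Hentenryck. Performance analysis of online anticipatory algorithms for large multistage stochastic integer programs. In *IJCAI'07*, 2007.

[Ross and Bagnell, 2010] S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. In *AISTATS'10*, 2010.

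[Sinclair *et al.*, 2023] S. Sinclair, F. Frujeri, C.-A. Cheng, L. Marshall, H. Barbalho, J. Li, J. Neville, I. Menache, and A. Swaminathan. Hindsight learning for MDPs with exogenous inputs. In *ICML'23*, 2023. arXiv:2207.06272.

[Van Hentenryck *et al.*, 2010] P. Van Hentenryck, R. Bent, and E. Upfal. Online stochastic optimization under time constraints. *Annals of Operations Research*, 177:151–183, 2010.

[Vera and Banerjee, 2021] A. Vera and S. Banerjee. The Bayesian prophet: A low-regret framework for online decision making. *Management Science*, 67(3):1368–1391, 2021. arXiv:1901.05028.
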